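\documentclass[a4paper,USenglish]{lipics-v2019}
\hideLIPIcs
\nolinenumbers

\usepackage{amsmath}
\usepackage{booktabs}
\usepackage{natbib}

\newcommand{\Exp}[1]{{\rm E}\!\left[ #1 \right]}
\newcommand{\prob}[1]{{\rm Pr}\!\left[ #1 \right]}
\newcommand{\Oh}[1]{\mathcal{O}\!\left( #1\right)}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\set}[1]{\left\{ #1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\pop}{\operatorname{pop}}
\newcommand{\cF}{\mathcal{F}}

\title{Limits of Communication-Free Sampling on Many Processors -- Random Order and Undirected Graphs}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of Communication-Free Sampling on Many Processors}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}

\maketitle

\begin{abstract}
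If $p$ processors share an ideal hash function, they can draw $n$ distinct numbers from $\{1,\ldots,N\}$ in time $\Oh{n/p+\log p}$ without communicating. We determine what it costs to obtain these numbers in random order, $n/p$ per processor. For $p\geq n^{1/2+\eps}$ and hash values of $\Theta(\log N)$ bits, the total number of hash evaluations needed to get within statistical distance $1/2$ is
\[\Theta\!\left(n+\frac{n\log n}{\log((N/n)\log N)}\right).\]
For random permutations this is $\Theta(n\log n/\log\log n)$, so a processor gains nothing by computing its many entries together. The same bound holds for all $p\geq n^{\eps}$ if each entry can be recomputed on its own from at most $p^{1-\eps}$ of the evaluations of its processor. For dense samples the matching algorithm is nonuniform.

The method also applies to undirected random graphs with $p\leq m\leq p^{2-\eps}$ edges, where each processor outputs the edges incident to its vertices. With hash values of $\Oh{\log p}$ bits, Erd\H{o}s--R\'enyi graphs and random regular graphs of fixed degree need $\Omega(m\log p/\log\log p)$ evaluations. Hence the additive term $p$ in the running time of the known Erd\H{o}s--R\'enyi generator cannot be reduced to $p^{1-\eps}$.
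\end{abstract}

\section{Introduction}

A parallel program can often avoid a message by letting the receiver repeat the random decisions of the sender. All that is needed is a common hash function. \cite{SLHSD18} showed that this idea removes all communication from sampling without replacement. Their Algorithm~P takes $n$ numbers from the range $1..N$ on $p$ processing elements (PEs) in time $\Oh{n/p+\log p}$.\footnote{Throughout, $a..b$ is the set of integers from $a$ to $b$, and logarithms are binary.} The idea has since grown into a general way of generating large random objects \citep{Funke19}. This raises the question of whether communication can always be removed at so little cost.

Two close relatives of the sampling problem have resisted. The first is sampling in \emph{random order}. Algorithm~P gives each PE the samples from a fixed subrange. Shuffling, cross validation, and data parallel training instead need each PE to receive a random share of the whole range, disjoint from all other shares. With communication this takes linear work \citep{San98}. The second is the generation of \emph{undirected} random graphs. Directed graphs with $v$ vertices and $m$ edges can be generated without communication in time $\Oh{(v+m)/p+\log p}$, but for undirected graphs the known bound is $\Oh{(v+m)/p+p}$ \citep{Funke19}.

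We show that both problems need superlinear work on large machines, as long as the output has to be statistically close to the right distribution and the hash values have logarithmic length. For samples in random order and $p\geq n^{1/2+\eps}$ we find the optimal number of hash evaluations up to a constant factor, for every density $n/N$. The result extends to $p\geq n^\eps$ for algorithms in which a single entry is computed from at most $p^{1-\eps}$ hash values. For graphs we prove a superlinear bound whenever $p\leq m\leq p^{2-\eps}$. Since the known generator takes linear work for $m\geq p^2$, the exponent $2$ is the true threshold.

Earlier lower bounds concern PEs that output one number each. They say little about work, because a PE with many outputs can use each hash value for many of them. Such sharing is exactly what makes Algorithm~P efficient. We associate with every number $x$ a set of hash values that a PE tends to read when it outputs $x$. We then show that it has to read many of them, and that it can rarely use one of them for more than a constant number of outputs.

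Section~\ref{s:prelim} defines the model and reviews earlier work. Section~\ref{s:lower} proves the lower bound for samples in random order, and Section~\ref{s:upper} gives algorithms that match it. Section~\ref{s:graphs} treats graphs. Section~\ref{s:conclusion} discusses what remains open.

\section{Preliminaries and Related Work}\label{s:prelim}

\begin{table}[b]
\centering
\caption{Hash evaluations per PE without communication, for words of logarithmic length $w$.\label{tab:overview}}
\begin{tabular}{llll}\toprule
Object & Range & Bound & Source\\\midrule
unordered sample & all $p$ & $\Oh{n/p+\log p}$ & \cite{SLHSD18}\\
permutation & $p=n$ & $\geq(\log n)^{1/2-\eps}$ & \cite{AGMRS26}\\
permutation & $p=n$ & $\Oh{\log^2 n}$ & \cite{Czu15}\\
permutation & $p=n=2^j$ & $\Oh{\log n}$ & \cite{OpenAI26}\\
ordered sample & $p\geq n^{1/2+\eps}$ & $\Theta\big(\frac np\big(1+\frac{\log n}{\log(wN/n)}\big)\big)$ & Corollary~\ref{cor:tight}\\\midrule
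undirected $G(v,m)$ & all $p$ & $\Oh{(v+m)/p+p}$ & \cite{Funke19}\\
undirected $G(v,m)$ & $p\leq m\leq p^{2-\eps}$ & $\Omega\big(\frac mp\cdot\frac{\log p}{\log w}\big)$ & Theorem~\ref{thm:graphs}\\\bottomrule
\end{tabular}
\end{table}

Let $n=pk\leq N$ and $L=N/n$. An \emph{ordered sample} is a uniformly random sequence of $n$ distinct numbers from $1..N$. PE $i$ has to output the entries at positions $(i-1)k+1..ik$. For $N=n$ this is a random permutation. The \emph{error} of an algorithm is the total variation distance between its joint output and the desired distribution.

We model the hash function $h$ as a table of independent, uniformly random \emph{cells} of $w$ bits each. Reading a cell is a \emph{probe}. A PE chooses its probes adaptively, and all other computation is free. There is no further source of randomness; a private random word is just a cell that no other PE reads. Let $V_i$ be the set of cells probed by PE $i$. The \emph{work} is $T=\sum_i|V_i|$. The parallel running time is at least $T/p$.

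An algorithm has \emph{span} $s$ if each PE consists of $k$ \emph{procedures} of the following kind. A procedure is a decision tree that makes at most $s$ probes and then outputs one number or nothing. Two procedures of the same PE never output the same number. The set $V_i$ is the union of the cells probed by the procedures of PE $i$, so that a cell used by several of them is paid for only once. We write $S_i$ for the set of numbers output by PE $i$.

Every algorithm can be \emph{cut off} at span $s$ without increasing its work. The $a$-th procedure simulates the whole PE for up to $s$ probes. If the PE has then finished with $k$ distinct numbers, the procedure outputs the $a$-th of them. Otherwise it outputs nothing.

\paragraph*{Lower Bounds}
The case $k=1$ is the cell probe model for sampling \citep{Vio12}. \cite{Vio20} and \cite{YuZha24} proved lower bounds for sampling permutations with nonadaptive probes. The work closest to ours is that of \cite{AGMRS26}, who show that $(\log n)^{1/2-\eps}$ adaptive probes per entry do not suffice; see also \cite{BKMO26}. For constant error and $k=1$, our result raises this bound to the optimal order $\log n/\log\log n$. Their bound also covers errors exponentially close to $1$, which ours does not. We know of no earlier superlinear work bound for PEs with polynomially many outputs. \cite{Hua26} studies a different resource, the amount of shared randomness when access to it is free.

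From \cite{Vio20} and \cite{AGMRS26} we take the plan of first fixing the cells with many readers and then showing that outputs are either predictable or collide. That two computations can only coordinate through cells which they are likely to read is the theme of \cite{ImpRud89} and \cite{BarMah09}.

\paragraph*{Shuffles}
In a shallow network of random switches, each card can be traced on its own. \cite{Czu15} obtains almost uniform permutations at depth $\Oh{\log^2n}$. A recent preprint shows that $\Oh{\log n}$ Thorp shuffles suffice when $n$ is a power of two \citep{OpenAI26}, and \cite{Mir26} derives shallow networks from random public schedules. Our Algorithm~A is a variant of the swap-or-not shuffle of \cite{HMR12} and its extension to larger blocks \citep{JhoLee23}, and its analysis follows theirs. Algorithm~W uses random wirings with large switches.

Table~\ref{tab:overview} compares the bounds.

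\section{A Lower Bound for Samples in Random Order}\label{s:lower}

Write $X_i$ for the set of entries of an ordered sample that belong to PE $i$. The following theorem ignores the order within a PE. It therefore also applies to dealing out $p$ disjoint samples of size $k$.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$ there is a $c>0$ such that the following holds whenever $w\geq\max(2,\log n)$ and $Lw\leq p^c$. Consider an algorithm of span at most $p^{1-\eps}$ and an ordered sample that is coupled with $h$ in an arbitrary way. Then with probability at most $2/w$ we have at the same time
\[
S_i\subseteq X_i\text{ for all }i,\qquad \sum_i|S_i|\geq \frac n2,\qquad\text{and}\qquad T\leq\frac{cn\log p}{\log(Lw)}\enspace.
\]
\end{theorem}

For $p\geq n^{1/2+\eps}$ the assumption on the span can be dropped, as we show in Corollary~\ref{cor:tight}. Section~\ref{ss:setup} introduces the notions of the proof and derives the theorem from four lemmas, which are proved afterwards.

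\subsection{Claims and Hot Cells}\label{ss:setup}

We use a slightly more general setting that also serves Section~\ref{s:graphs}. Fix constants $\eps\in(0,1)$ and $C\geq1$, an algorithm of span $s$ with $1\leq s\leq p^{1-\eps}$, and numbers $M$ and $Q$ with
\[\max(2,\log n)\leq w\leq M\leq p^c\qquad\text{and}\qquad p^\eps\leq Q\leq p\enspace.\]
Let $X$ be a random set of pairs $(i,x)$, coupled with $h$ in any way, such that
\begin{equation}\label{eq:spread}
\prob{B\subseteq X}\leq (C/Q)^{|B|}\qquad\text{for every fixed set $B$ of pairs.}
\end{equation}
A run is \emph{faithful} if $(i,x)\in X$ whenever $x\in S_i$. It is \emph{cheap} if $T\leq cn\log p/\log M$.

The constant $c$ is chosen sufficiently small in terms of $\eps$ and $C$. This forces $p\geq2^{1/c}$ and $w\geq1/c$ to be large, and it makes every fixed power of $M$ smaller than any required power of $p$. We use these facts without further comment. Put
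\[
K=w^5,\qquad \Delta=M^9,\qquad r=\floor{\frac{\eps\log p}{32\log\Delta}},\qquad \theta=\frac{p^{\eps/2}}{Q}\enspace.
\]
Then $1\leq r\leq w$ and $\Delta^{2r}\leq p^{\eps/16}\leq1/\theta$.

\paragraph*{Pinning}
Choose a set $I$ of PEs by including each PE with probability $w^{-3}$, independently of everything else. The cells probed by these PEs and the numbers output by them are \emph{pinned}. All other cells and numbers are \emph{free}. Let $Z$ consist of $I$ and of the addresses and contents of the pinned cells. For given $I$, it is the leaf reached in a decision tree. Hence, given $Z$, the free cells are still independent and uniform.

A run is \emph{overloaded} if more than $K$ PEs probe the same free cell or output the same free number. A value $z$ of $Z$ is \emph{calm} if $\prob{\text{overloaded}\mid Z=z}\leq p^{-2}$. The following definitions refer to a fixed value $z$, and probabilities are conditional on it.

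\paragraph*{Claims}
A \emph{claim} $\varphi$ on $x$ is a leaf of a procedure that outputs $x$ and is consistent with the pinned cells. Its \emph{owner} is the PE of the procedure. Let $\Gamma_\varphi$ be the set of free cells probed on the way to this leaf. The claim prescribes their contents, and it \emph{holds} if $h$ has these contents. Its \emph{weight} $\wt(\varphi)=2^{-w|\Gamma_\varphi|}$ is the probability that it holds. All claims together have weight at most $n$. Two claims on $x$ with the same owner never hold together.

\paragraph*{Hot Cells}
For each $x$ we build a set $H_x$ of \emph{hot} cells, starting from $H_x=\emptyset$. Call a claim $\varphi$ on $x$ \emph{short} if $|\Gamma_\varphi\cap H_x|\leq r$. As long as some cell outside $H_x$ occurs in short claims on $x$ of total weight more than $\theta$, add the first such cell to $H_x$. Each step increases $\sum_\varphi\wt(\varphi)\min(r+1,|\Gamma_\varphi\cap H_x|)$ by more than $\theta$. Therefore the final sets satisfy
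\begin{equation}\label{eq:hot}
\sum_x|H_x|\leq(r+1)n/\theta\enspace.
\end{equation}
From now on, ``short'' refers to the final sets. A pair $(i,x)$ is \emph{predictable} if $\prob{x\in S_i}>\theta$. There are at most $n/\theta$ such pairs. A claim of PE $i$ on $x$ is \emph{plain} if it is short and $(i,x)$ is not predictable.

Let $\cF_x$ be the family of plain claims on $x$, and let $\mu_x$ be its total weight. When $x$ is fixed, the \emph{popularity} $\pop(\alpha)$ of a cell $\alpha$ is the total weight of the claims $\varphi\in\cF_x$ with $\alpha\in\Gamma_\varphi$. By construction:
\begin{description}
\item[(P1)] Every claim in $\cF_x$ contains at most $r$ cells of popularity more than $\theta$.
\item[(P2)] The claims in $\cF_x$ with a given owner have total weight at most $\theta$.
\end{description}

Finally, let $d_\alpha$ be the number of procedures that probe the cell $\alpha$. Which procedures these are does not depend on the content of $\alpha$. A function of the free cells is \emph{tame} if changing one cell $\alpha$ changes its value by at most $d_\alpha$.

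\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C=4$, $M=Lw$, $Q=p$, and $X=\set{(i,x):x\in X_i}$. A set of $t$ pairs with distinct numbers lies in $X$ with probability at most $k^t/(N(N-1)\cdots(N-t+1))\leq(ek/N)^t$. A set with a repeated number never does. So \eqref{eq:spread} holds.

Let $\nu_x$ be the number of PEs that output $x$, and let $Y=\sum_x\max(0,\nu_x-1)$. Let $F$ be the number of plain claims on free numbers that hold. Both $Y$ and $F$ are tame.

A run as in the theorem is cheap and faithful and has $Y=0$. By Lemma~\ref{lem:sharing} below, except with probability $1/w+2/p$, at least $n/4$ of its outputs come from plain claims. None of these outputs is a pinned number: since $Y=0$, it would be the output of a PE in $I$ and thus predictable. By Lemma~\ref{lem:pinning}, $Z$ is calm except with probability $1/p$. It therefore suffices to show for every calm $z$ that
\begin{equation}\label{eq:goal}
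\prob{Y=0\text{ and }F\geq n/4\mid Z=z}\leq Kp^{-\eps/2}\enspace.
\end{equation}

We condition on $Z=z$. If $\Exp{Y}\geq np^{-\eps/4}$, then \eqref{eq:goal} follows from Lemma~\ref{lem:pinning} applied to $Y$. So assume $\Exp{Y}<np^{-\eps/4}$, and put $\kappa_x=\Exp{\nu_x(\nu_x-1)}$. The sum of $\nu_x(\nu_x-1)$ over the free numbers is always at most $pn$, and it is at most $KY$ unless the run is overloaded. Hence $\sum_{x\text{ free}}\kappa_x\leq2Knp^{-\eps/4}$, and by the Cauchy--Schwarz inequality $\sum_{x\text{ free}}\sqrt{\kappa_x}\leq N\sqrt{2K}\,p^{-\eps/8}$. Moreover, $s\theta\leq p^{-\eps/2}$. Lemma~\ref{lem:collision} now gives
\[
\Exp{F}=\sum_{x\text{ free}}\mu_x
\leq\frac{48Kr^2N}{\Delta}+12Krp^{\eps/16}N\left(\sqrt{2K}\,p^{-\eps/8}+6p^{-\eps/2}\right)
\leq\frac n{10}\enspace,
\]
where we used $N=Ln$ and $\Delta=(Lw)^9$. So \eqref{eq:goal} follows from Lemma~\ref{lem:pinning} applied to $F$.
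\end{proof}

\subsection{Removing Cells with Many Readers}

\begin{lemma}\label{lem:pinning}
A run is overloaded with probability at most $p^{-3}$, and $Z$ is calm with probability at least $1-1/p$. Given a calm value of $Z$, every free cell is probed by at most $2K$ PEs in expectation, and every tame function $F$ satisfies
\[\prob{|F-\Exp{F}|\geq np^{-\eps/4}}\leq Kp^{-\eps/2}\enspace.\]
\end{lemma}
\begin{proof}
Fix $h$. At most $ns$ cells are probed and at most $n$ numbers are output. A cell or number that is shared by more than $K$ PEs stays free with probability at most $e^{-K/w^3}=e^{-w^2}$. Since $s\leq p\leq n\leq2^w$, a union bound proves the first statement. Markov's inequality gives the second.

Now fix a calm $z$. The expected number of PEs probing a free cell is at most $K+p\cdot p^{-2}$. We always have $\sum_\alpha d_\alpha\leq ns$ and $d_\alpha\leq n$. Unless the run is overloaded, $d_\alpha\leq Kk$ for all free cells. The Efron--Stein inequality \citep{EfrSte81,Ste86} bounds the variance of $F$ by $\frac12\sum_\alpha\Exp{(F-F^{(\alpha)})^2}$, where $F^{(\alpha)}$ is the value after resampling the free cell $\alpha$. So the variance is at most $\frac12ns(Kk+n/p^2)\leq n^2Kp^{-\eps}$. Chebyshev's inequality completes the proof.
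\end{proof}

\subsection{Hot Cells Cannot Be Shared}

A PE would save work if the cells it reads were hot for many of its outputs at once. But the sets $H_x$ depend only on $Z$, which has a short description, and the outputs of a PE are too scattered to cluster around fixed sets.

\begin{lemma}\label{lem:sharing}
With probability at most $1/w+2/p$, a run is cheap and faithful and more than $n/C$ of its outputs come from claims that are not plain.
\end{lemma}
\begin{proof}
Fix a value $z$. For a cell $\alpha$ let $J_\alpha=\set{x:\alpha\in H_x}$ and
\[t_\alpha=b+|J_\alpha|\,p^{\eps/4}/Q,\qquad\text{where }b=\ceil{30/\eps}\enspace.\]
A \emph{bundle} is either a set consisting of one predictable pair, or a set $\set{i}\times J$ with $J\subseteq J_\alpha$ and $|J|\geq t_\alpha$ for some $\alpha$. Call $X$ \emph{exceptional for $z$} if it contains pairwise disjoint bundles of total size at least $n/(2C)$.

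We first bound the unconditional probability of this event. Let $\zeta=p^{\eps/8}$ and $\Sigma=\sum_B(\zeta C/Q)^{|B|}$, where the sum is over all bundles. The predictable pairs contribute at most $n\zeta C/(\theta Q)\leq n$. For $j\geq t_\alpha$ we have $\binom{|J_\alpha|}{j}\leq(eQp^{-\eps/4})^j$. So given $i$ and $\alpha$, the other bundles contribute at most $\sum_{j\geq b}(eCp^{-\eps/8})^j\leq2p^{-3}$. By \eqref{eq:hot}, at most $np$ cells have $J_\alpha\neq\emptyset$. Hence $\Sigma\leq2n$. By \eqref{eq:spread} and a union bound over collections of disjoint bundles,
\[
\prob{X\text{ is exceptional for }z}\leq\zeta^{-n/(2C)}\prod_B\left(1+(\zeta C/Q)^{|B|}\right)\leq\zeta^{-n/(2C)}e^{2n}\leq8^{-n}\enspace.
\]

Call $z$ \emph{small} if it pins at most $n/w$ cells. For given $I$, each small value has probability at least $2^{-n}$. So there are at most $2^p2^n\leq4^n$ small values, and $X$ is exceptional for one of them with probability at most $2^{-n}\leq1/p$. A cheap run has $T\leq nw$. Given such a run, the expected number of pinned cells is at most $n/w^2$, so $Z$ is small except with probability $1/w$. Together with Lemma~\ref{lem:pinning}, it remains to consider a cheap and faithful run that is not overloaded and in which $X$ is not exceptional for $Z$.

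Among the pairs $(i,x)$ with $x\in S_i$, choose a maximal collection of disjoint bundles. It covers fewer than $n/(2C)$ pairs. By maximality, no uncovered pair is predictable, and for all $i$ and $\alpha$ fewer than $t_\alpha$ uncovered pairs $(i,x)$ have $x\in J_\alpha$. We sum over the claims $\varphi$ that produce the uncovered pairs. Since at most $K$ PEs probe a free cell, \eqref{eq:hot} gives
\[
\sum_\varphi|\Gamma_\varphi\cap H_x|\leq\sum_i\sum_{\alpha\in V_i\text{ free}}t_\alpha
\leq bT+\frac{Kp^{\eps/4}}{Q}\cdot\frac{(r+1)n}{\theta}=bT+K(r+1)np^{-\eps/4}\enspace.
\]
A claim that is not short contributes at least $r+1\geq\eps\log p/(288\log M)$. So there are at most $(288bc/\eps+Kp^{-\eps/4})n\leq n/(2C)$ such claims.
\end{proof}

\subsection{Plain Claims Collide}

Fix a calm value of $Z$ and a number $x$. Let $E_i$ be the event that a claim of PE $i$ in $\cF_x$ holds.

A plain claim has too few hot cells to visit all scales of popularity. We pick a scale that many claims skip and let $G$ be the set of cells above it. Few PEs read $G$, so $G$ has only limited influence on who outputs $x$. Consequently, the part of a claim outside $G$ often still works when it is copied into a fresh table. Because of the gap, two such parts rarely get in each other's way.

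For a set $G$ of free cells, let $h\oplus\varphi$ be the table obtained from $h$ by giving the cells of $\Gamma_\varphi\setminus G$ the contents prescribed by $\varphi$. The events $A_i$ in the next lemma are needed only for graphs.

\begin{lemma}\label{lem:gap}
Let $A_1,\ldots,A_p$ be events determined by $h$, and suppose $\mu'=\sum_i\prob{E_i\cap A_i}>0$. Then there are an $\ell\in0..2r-1$, a set $G$ of free cells, and a family $\cF'\subseteq\cF_x$ with the following properties. Let $E_i'$ be the event that a claim of PE $i$ in $\cF'$ holds, and let $i(\varphi)$ be the owner of $\varphi$.
\begin{enumerate}
\item For $\varphi\in\cF'$, all cells of $\Gamma_\varphi\setminus G$ have popularity at most $\Delta^{-\ell-1}$.
\item $\displaystyle q:=\sum_{\varphi\in\cF'}\wt(\varphi)\,\prob{h\oplus\varphi\in E'_{i(\varphi)}\cap A_{i(\varphi)}}\geq\frac{\mu'^2}{12Kr\mu_x\Delta^\ell}$.
\end{enumerate}
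\end{lemma}
\begin{proof}
Let $G_\ell=\set{\alpha:\pop(\alpha)>\Delta^{-\ell}}$. Since $\Delta^{-2r}\geq\theta$, property (P1) shows that a claim in $\cF_x$ meets at most $r$ of the $2r$ layers $G_{\ell+1}\setminus G_\ell$ with $\ell\in0..2r-1$. So there is a layer such that the claims meeting it account for at most half of $\mu'$. Fix this $\ell$, let $\cF'$ consist of the other claims, and put $G=G_\ell$. Then the first property holds, and $\sum_i\prob{E_i'\cap A_i}\geq\mu'/2$. By (P1), the popularities in $G$ sum to at most $r\mu_x$. Hence $|G|\leq r\mu_x\Delta^\ell$.

Let $y$ denote the contents of the free cells outside $G$, and put
\[f_i(y)=\prob{E_i'\mid y}\qquad\text{and}\qquad g_i(y)=\prob{E_i'\cap A_i\mid y}\enspace.\]
Write $\wt_G(\varphi)=2^{-w|\Gamma_\varphi\cap G|}$. As the claims of one PE exclude each other,
\begin{equation}\label{eq:f}
f_i(y)=\sum\set{\wt_G(\varphi):\varphi\in\cF',\ i(\varphi)=i,\ y\text{ agrees with }\varphi}\enspace.
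\end{equation}
The table $h\oplus\varphi$ is distributed like $h$ conditioned on $y$ agreeing with $\varphi$, and this condition has probability $\wt(\varphi)/\wt_G(\varphi)$. Therefore $q=\sum_i\Exp{f_ig_i}\geq\sum_i\Exp{g_i^2}$.

Whether a PE probes $G$ at all is determined by $y$. If $g_i(y)>0$, then either PE $i$ probes $G$, or a claim of PE $i$ in $\cF'$ that avoids $G$ holds. By Lemma~\ref{lem:pinning}, the expected number of indices $i$ with $g_i>0$ is thus at most $2K|G|+\mu_x\leq3Kr\mu_x\Delta^\ell$. The Cauchy--Schwarz inequality gives
\[(\mu'/2)^2\leq\Big(\sum_i\Exp{g_i}\Big)^2\leq3Kr\mu_x\Delta^\ell\,q\enspace.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:collision}
If $\kappa_x$ is the expected number of ordered pairs of distinct PEs that both output $x$, then
\[\mu_x\leq48Kr^2/\Delta+12Kr\Delta^{2r}\left(\sqrt{\kappa_x}+6s\theta\right)\enspace.\]
\end{lemma}
\begin{proof}
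We may assume $\mu_x>0$. Apply Lemma~\ref{lem:gap} with sure events $A_i$. Then $\mu'=\mu_x$, so $\mu_x\leq12Kr\Delta^\ell q$.

Say that $\varphi\in\cF'$ \emph{succeeds} on $h$ if a claim $\psi\in\cF'$ with the same owner holds on $h\oplus\varphi$. This $\psi$ is then unique. Let $\Phi(h)$ be the total weight of the claims that succeed. We have $\Exp{\Phi}=q$ and hence $\Exp{\Phi^2}\geq q^2$. We view $\Phi^2$ as the sum of $\wt(\varphi)\wt(\varphi')$ over the ordered pairs of claims that both succeed.

Say that $\varphi'\in\cF'$ \emph{disturbs} a succeeding claim $\varphi$ if they have the same owner or if $\Gamma_{\varphi'}\setminus G$ meets $\Gamma_\varphi\cup\Gamma_\psi$. By (P1) and the first property in Lemma~\ref{lem:gap}, the popularities in $\Gamma_\varphi\setminus G$ sum to at most $r\Delta^{-\ell-1}+s\theta$. The same holds for $\psi$. With (P2), the claims that disturb $\varphi$ therefore have total weight at most
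\[\eta=\theta+2\left(r\Delta^{-\ell-1}+s\theta\right)\enspace.\]
So the pairs in which one claim disturbs the other contribute at most $2\eta q$ to $\Exp{\Phi^2}$.

For every other succeeding pair, the owners $i$ and $i'$ differ and the sets $\Gamma_\varphi\setminus G$ and $\Gamma_{\varphi'}\setminus G$ are disjoint. Moreover, both $\psi$ and $\psi'$ hold on $h\oplus\varphi\oplus\varphi'$. The contribution of a fixed pair of this kind is thus at most
\begin{multline*}
\wt(\varphi)\wt(\varphi')\,\prob{h\oplus\varphi\oplus\varphi'\in E_i\cap E_{i'}}\\
=\wt_G(\varphi)\wt_G(\varphi')\,\prob{y\text{ agrees with }\varphi\text{ and }\varphi',\ h\in E_i\cap E_{i'}}\enspace.
\end{multline*}
By \eqref{eq:f}, these terms sum to at most $\sum_{i\neq i'}\Exp{f_if_{i'}\mathbf{1}_{E_i\cap E_{i'}}}\leq\kappa_x$.

Altogether $q^2\leq\kappa_x+2\eta q$. This implies $q\leq\sqrt{\kappa_x}+2\eta\leq\sqrt{\kappa_x}+4r\Delta^{-\ell-1}+6s\theta$, and the lemma follows.
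\end{proof}

\section{Matching Algorithms}\label{s:upper}

The lower bound is attained by algorithms that compute each entry separately.

\begin{theorem}\label{thm:upper}
Let $\gamma\geq1$ be a constant and $\log N\leq w\leq N$. There is an algorithm with error at most $N^{-\gamma}$ that computes each entry of an ordered sample with $\Oh{1+\log n/\log(Lw)}$ probes in the worst case. For $L<w$ it uses fixed tables that depend only on $N$, $w$, and $\gamma$.
\end{theorem}
\begin{proof}
We may assume that $N$ is large and that $\gamma$ is an integer. For $L\geq w$ we use Lemma~\ref{lem:A} below. For $L<w$ we take the first $n$ values of the permutation from Lemma~\ref{lem:W}. Both need $\Oh{\log N/\log(Lw)}$ probes, and $\log N=\log n+\log L$.
\end{proof}

\subsection{Sparse Samples (Algorithm~A)}

Here it is convenient to number entries and values from zero. Let $N'$ be a prime with $N\leq N'\leq N+N^{2/3}$, which exists for large $N$ \citep{Ing37}. Put
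\[n'=n+N'-N,\qquad B=\floor{\sqrt{N'/n'}},\qquad R=\ceil{4(\gamma+2)\log N'/\log B}\enspace.\]
Cut $0..N'-1$ into blocks of $B$ consecutive numbers, with at most one incomplete block at the end. Each of $R$ rounds applies a random affine map and then rotates every complete block by a random amount. Values outside $0..N-1$ are removed by cycle walking \citep{BlaRog02}. Figure~\ref{fig:A} gives pseudocode.

\begin{figure}[h]
\begin{tabbing}
\hspace{1.5em}\=\hspace{1.5em}\=\hspace{1.5em}\=\hspace{1.5em}\=\kill
{\bf Function} $\mathit{entryA}(x)$\\
\>{\bf repeat} $3(\gamma+2)$ {\bf times}\\
\>\>{\bf for} $t:=1$ {\bf to} $R$ {\bf do}\\
\>\>\>$x:=(a_tx+b_t)\bmod N'$;\quad $j:=\floor{x/B}$\\
\>\>\>{\bf if} $(j+1)B\leq N'$ {\bf then} $x:=jB+((x+\sigma_{t,j})\bmod B)$\\
\>\>{\bf if} $x<N$ {\bf then return} $x$\\
\>{\bf return} nothing
\end{tabbing}
\caption{\label{fig:A}Algorithm~A computes entry $x\in0..n-1$. The independent uniform values $a_t\in1..N'-1$, $b_t\in0..N'-1$, and $\sigma_{t,j}\in0..B-1$ are read from $h$.}
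\end{figure}

\begin{lemma}\label{lem:A}
For large $N$ and $L\geq w\geq\log N$, Algorithm~A has error at most $N^{-\gamma}$. It needs $\Oh{\log N/\log L}$ probes and arithmetic operations per entry.
\end{lemma}
\begin{proof}
We have $N'/n'\geq L^{1/3}/2$. So $B\geq4$ and $R=\Oh{\log N/\log L}$. Each of the at most $N^2$ random values can be obtained from $\Oh{1}$ cells with error $N^{-\gamma-3}$. We therefore treat them as exactly uniform.

Let $\pi$ be the permutation defined by the $R$ rounds. Place $n'$ tokens on $0..n-1$ and $N..N'-1$, the only points at which $\pi$ is evaluated. Fix $\ell<n'$, and condition on the affine maps and on the moves of the first $\ell$ tokens in the first $t$ rounds. For a position $x$ not occupied by these tokens, let $u_t(x)$ be the conditional probability that token $\ell+1$ is at $x$, minus $1/(N'-\ell)$. On occupied positions put $u_t(x)=0$. Then $\sum_xu_t(x)=0$ and $\|u_0\|_2\leq1$.

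The next round first permutes the entries of $u_t$ by the affine map. It then averages them within each complete block that contains none of the first $\ell$ tokens, and permutes them within the other blocks. The affine map sends any two distinct positions to a uniformly random pair of distinct positions. They land in the same block with a probability $\rho\leq B/N'$ that does not depend on the pair. So a given unoccupied position lands in a block that is not averaged with probability at most $(\ell+1)B/N'\leq1/B$. The squared block sums have expected total $(1-\rho)\|u_t\|_2^2$, because the entries sum to zero. An averaged block contributes its squared sum divided by $B$. Hence
\[\Exp{\|u_{t+1}\|_2^2}\leq(2/B)\,\Exp{\|u_t\|_2^2}\leq B^{-1/2}\,\Exp{\|u_t\|_2^2}\enspace.\]

It follows that $\Exp{\|u_R\|_1}\leq\sqrt{N'}B^{-R/4}$. Summing over $\ell$, the images of all tokens are within distance $N^{-\gamma-1/2}$ of their images under a uniform permutation. For a uniform permutation, unbounded cycle walking yields an exact ordered sample. Some walk needs more than $3(\gamma+2)$ steps with probability at most $n(N^{-1/3})^{3(\gamma+2)}\leq N^{-\gamma-1}$. The three errors sum to at most $N^{-\gamma}$.
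\end{proof}

\subsection{Dense Samples and Permutations (Algorithm~W)}

A \emph{wiring} is a partition of $1..N$ into blocks. Algorithm~W has $R$ fixed wirings. In round $t$ it applies an independent uniform permutation, read from $h$, to each block of the $t$-th wiring. A value of the resulting permutation, or of its inverse, is found by following one element through the rounds.

\begin{lemma}\label{lem:W}
For large $N$ and $\log N\leq w\leq N$ there are wirings for which Algorithm~W generates a random permutation with error at most $N^{-\gamma}$ and needs $\Oh{\log N/\log w}$ probes per value.
\end{lemma}
\begin{proof}
Put $B=\sqrt w$, $b=\floor{N/B}$, $\tau=\log(B/2)/\log N$, and $R=\ceil{8(2\gamma+6)/\tau}=\Oh{\log N/\log w}$. We choose the wirings independently at random. The block sizes $(m_1,\ldots,m_b)$ are uniform among the $\binom{N+b-1}{N}$ sequences of nonnegative integers with sum $N$, and the partition is uniform given these sizes. We show that the bounds on the probes and on the error each hold with probability at least $2/3$.

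\emph{Probes.} We have $\prob{m_1\geq j}\leq(N/(N+b-1))^j\leq e^{-j/(2B)}$. So the size $m$ of the block containing a given element satisfies $\prob{m=j}\leq(j/B)e^{-j/(2B)}$, and $\Exp{me^{m/(4B)}}=\Oh{w}$. A \emph{path} is a sequence of positions that an element could take. Its \emph{load} is the sum of the sizes of the $R$ blocks it passes. By independence, the sum of $e^{\text{load}/(4B)}$ over all paths has expectation at most $N\cdot\Oh{w}^R=N^{\Oh{1}}$. With probability at least $2/3$, all paths therefore have load $\Oh{B\log N}$.

The permutation of a block of size $m$ can be read with error $N^{-\gamma-3}$ from $\Oh{1+(m\log m)/w}$ cells. Since $\log m=\Oh{\log w}$, a path costs $\Oh{R+B\log N\log w/w}=\Oh{\log N/\log w}$ probes. The rounding errors sum to at most $N^{-\gamma-1}$.

\emph{Error.} We use the representation theory of the symmetric group; see \cite{Dia88} and \cite{Sta99}. For a partition $\lambda$ of $N$, consider the irreducible unitary representation of dimension $d_\lambda$. Let $\Pi_t$ be the orthogonal projection onto the vectors fixed by all block permutations of round $t$. By the upper bound lemma of Diaconis and Shahshahani, the error $\delta$ with exact block permutations satisfies
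\[4\delta^2\leq\sum_{\lambda\neq(N)}d_\lambda\|\Pi_R\cdots\Pi_1\|_F^2\enspace.\]
The distribution of a wiring is invariant under relabeling. By Schur's lemma, $\Exp{\Pi_t}$ is thus a multiple $\beta_\lambda$ of the identity. As $\Pi_t$ is a projection, $\Exp{\|\Pi_tU\|_F^2}=\beta_\lambda\|U\|_F^2$ for every fixed matrix $U$. Hence $\Exp{4\delta^2}\leq\sum_{\lambda\neq(N)}d_\lambda^2\beta_\lambda^R$.

By Young's rule, the rank of $\Pi_t$ is the number of semistandard tableaux of shape $\lambda$ and content $(m_1,\ldots,m_b)$. The sum over all contents is given by the hook content formula. Number the boxes of $\lambda$ row by row, and let box $i$ lie in row $a_i$ and column $t_i$. We obtain\footnote{These are the eigenvalues of the random walk driven by the Ewens distribution; see \cite{Ozd18}.}
\[\beta_\lambda=\prod_{i=1}^N\frac{b+t_i-a_i}{b+i-1}\enspace.\]
Let $D=N!/\prod_a\lambda_a!=\prod_ii/t_i$ be the number of rearrangements of the word $a_1\cdots a_N$. A standard tableau is determined by the rows of its entries, so $d_\lambda\leq D$. We claim that $\beta_\lambda\leq D^{-\tau/8}$.

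If $\lambda$ has more than $b$ rows, then $\beta_\lambda=0$. Otherwise all factors lie in $(0,1]$. In the first row, both the factor and $t_i/i$ equal $1$. Below it, $t_i/i\leq1/2$. If in addition $i>N/2$, put $\xi=\max(2/B,t_i/i)$. As $2/B\leq1/4$, the factor is at most
\[2/B+t_i/i\leq\min(2\xi,3/4)\leq\xi^{1/4}\leq(t_i/i)^{\tau/4}\enspace,\]
where the last step uses $2/B=N^{-\tau}$. Thus $\beta_\lambda\leq(D_1/D)^{\tau/4}$, where $D_1=\prod_{i\leq N/2}i/t_i$ counts the rearrangements of the first $\floor{N/2}$ letters. These letters fill the longest rows first, so their multiplicities majorize those of the next $\floor{N/2}$ letters. The latter therefore have at least $D_1$ rearrangements as well. By concatenation $D\geq D_1^2$, which proves the claim.

For $j=N-\lambda_1\geq1$ we have $D\geq N$ and $D\geq2^j$, and at most $2^j$ partitions have a given $j$. Hence
\[\Exp{4\delta^2}\leq\sum_{\lambda\neq(N)}D^{-2\gamma-4}\leq N^{-2\gamma-2}\sum_{j\geq1}2^{-j}=N^{-2\gamma-2}\enspace.\]
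By Markov's inequality, $\delta\leq N^{-\gamma-1}$ with probability at least $3/4$.
\end{proof}

\subsection{The Optimal Work}

\begin{corollary}\label{cor:tight}
Fix $\eps\in(0,1/2]$, let $n$ be large, and let $\log N\leq w=\Oh{\log N}$. For $p\geq n^{1/2+\eps}$, the least expected work of an algorithm that generates an ordered sample with error at most $1/2$ is
\[\Theta\!\left(n+\frac{n\log n}{\log(L\log N)}\right).\]
For $p\geq n^\eps$ the same holds among the algorithms of span at most $p^{1-\eps}$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound with span $\Oh{\log n}$. For the lower bound, couple $h$ with an exact ordered sample that equals the output with probability at least $1/2$. Let $c\leq1$ be a constant as in Theorem~\ref{thm:lower}.

Running the PEs one after the other gives a single decision tree. So the runs with $T\leq n\log N/(4w)$ produce at most $N^{n/4}$ different outputs. The exact sample is among these with probability at most $N^{n/4}(e/N)^n=o(1)$. The expected work is therefore $\Omega(n)$, which settles the case $Lw>p^c$.

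Now let $Lw\leq p^c$. If the span is at most $p^{1-\eps}$, Theorem~\ref{thm:lower} shows that $T>cn\log p/\log(Lw)$ with probability at least $1/2-2/w$. If instead $p\geq n^{1/2+\eps}$, then $k\leq p^{1-2\eps}$. Cut the algorithm off at span $\floor{p^{1-\eps}}$. In a run with $T\leq n\log p$, this affects at most $p^{1-\eps}\log p\leq p/2$ PEs. Theorem~\ref{thm:lower}, applied to the new algorithm, gives the same conclusion.
\end{proof}

In particular, for $N=\Oh{n}$ no communication-free algorithm generates ordered samples in time $\Oh{n/p+p^{1-\eps}}$ for all $n$ and $p$. For $n\approx p^{2-\eps}$ it would have linear work.

\section{Generalization to Undirected Graphs}\label{s:graphs}

Let each PE own $v/p$ of the $v$ vertices of a graph. It has to output the edges incident to its vertices. We consider random graphs with exactly $m$ edges such that, for some constant $C_0\geq1$,
\begin{equation}\label{eq:edges}
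\text{any $t$ given vertex pairs are all edges with probability at most }(C_0m/v^2)^t\enspace.
\end{equation}
The Erd\H{o}s--R\'enyi graph $G(v,m)$ has this property with $C_0=4$. So does a random $d$-regular graph for fixed $d$, with a constant depending on $d$. Indeed, in the configuration model, $t$ given edges are present with probability at most $d^{2t}/\prod_{j<t}(dv-1-2j)\leq(2ed/v)^t$, and the result is simple with probability bounded away from zero \citep{Bol80}.

In $G(v,m)$, the PEs do not compete for any object. They only have to agree on the edges between them. This turns out to be enough, and no assumption on the span is needed.

\begin{theorem}\label{thm:graphs}
For all $\eps\in(0,1/2]$ and $C_0\geq1$ there is a $c>0$ such that the following holds whenever $p\geq2$, $p\leq m\leq p^{2-2\eps}$, and $2\log p\leq w\leq p^c$. An algorithm that generates a random graph satisfying \eqref{eq:edges} with error at most $1/2$ has work more than $cm\log p/\log w$ with probability at least $1/3$.
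\end{theorem}
\begin{proof}
Put $k=\ceil{100C_0^2m/p}$, $n=pk$, and $s=kw^2\leq p^{1-\eps}$. Stop every PE after $s$ probes. Let the \emph{list} $\Lambda_i$ be the set of other PEs that own an endpoint of an edge output by PE $i$. If PE $i$ has not finished or if this set has more than $k$ members, put $\Lambda_i=\emptyset$ instead. Let $S_i=\set{j\in\Lambda_i:j>i}$. We regard this as an algorithm of span $s$ in which each of the $k$ procedures simulates the whole PE.

Couple $h$ with an exact random graph that equals the output with probability at least $1/2$. Let $X$ be the set of pairs $(i,j)$ with $i<j$ whose vertices are joined by an edge of this graph. By \eqref{eq:edges}, $t$ given pairs lie in $X$ with probability at most $(C_0m/p^2)^t$. We are thus in the setting of Section~\ref{ss:setup} with $M=w$, $Q=p^\eps$, and $C=606C_0^2$. Note that $\theta=p^{-\eps/2}$ and $n/C\leq m/6$.

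Call a claim of PE $i$ on $j$ \emph{confirmed} if it holds and $i\in\Lambda_j$. Let $F$ be the number of confirmed plain claims. Every PE takes part in at most $k$ confirmed claims, so $F$ is tame. We show that $F$ is large in a typical correct run with little work, but has small expectation.

Call an edge \emph{bad} if it lies within one PE, if another edge joins the same two PEs, or if it touches a PE with more than $k$ incident edges. By \eqref{eq:edges} for $t\leq2$, the expected numbers of edges of the first two kinds are at most $C_0m/p$ and $C_0^2m^2/p^2$. The number of edges incident to a PE has second moment at most $2(C_0m/p)^2$. So the expected number of edges of the third kind is at most $2C_0^2m^2/(pk)\leq m/50$. In total we expect at most $m/25$ bad edges. Except with probability $2/25$, at least $m/2$ edges are good.

In a run of the original algorithm with work at most $cm\log p/\log w\leq nw$, at most $p/w$ PEs are stopped. They touch at most $n/w\leq m/6$ good edges. If the output is correct and $m/2$ edges are good, the run of the new algorithm is therefore cheap and faithful and has at least $m/3$ confirmed claims. By Lemma~\ref{lem:sharing}, we then have $F\geq m/6\geq n/C$, except with probability $1/w+2/p$.

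Now fix a calm value of $Z$ and a PE $j$. Let $\mu_j'$ be the expected number of confirmed plain claims on $j$. If it is positive, apply Lemma~\ref{lem:gap} with $x=j$ and $A_i=\set{i\in\Lambda_j}$. If $\Gamma_\varphi\setminus G$ avoids the at most $s$ cells that PE $j$ probes on $h$, then $\Lambda_j$ is the same on $h\oplus\varphi$ as on $h$. For fixed $h$, the claims in $\cF'$ that do not avoid these cells have weight at most $s\Delta^{-\ell-1}$. By (P2), the claims whose owner lies in $\Lambda_j$ have weight at most $k\theta$. Hence $q\leq s\Delta^{-\ell-1}+k\theta$, and
\[
\mu_j'^2\leq12Kr\mu_j\,k\left(w^2/\Delta+\theta\Delta^{2r}\right)\leq24\,\mu_jk/w\enspace.
\]
Since $\sum_j\mu_j\leq n$, the Cauchy--Schwarz inequality gives $\Exp{F}=\sum_j\mu_j'\leq n\sqrt{24/w}\leq n/(2C)$. By Lemma~\ref{lem:pinning}, $F\geq n/C$ has overall probability at most $1/p+Kp^{-\eps/2}$.

So the probability of a correct output with work at most $cm\log p/\log w$ is at most $2/25+2/w\leq1/6$. As the output is correct with probability at least $1/2$, the theorem follows.
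\end{proof}

Shorter words are covered too, since an algorithm may ignore bits. For $v=\Oh{m}$ and $w=\Oh{\log p}$, the theorem rules out a generator for undirected $G(v,m)$ with running time $\Oh{(v+m)/p+p^{1-\eps}}$. For random perfect matchings the bound is tight: match $\pi(2j-1)$ with $\pi(2j)$, and evaluate $\pi$ and $\pi^{-1}$ with Algorithm~W.

\section{Conclusions}\label{s:conclusion}

In Algorithm~P and in the generator for directed graphs, it is known in advance which PEs need which random decision. In the two problems studied here, the PEs that have to coordinate are themselves random. When there are too many PEs for each pair to be treated separately, they have to find each other through the hash function, and each probe narrows the search only by a factor polynomial in $Lw$. This cost is paid for every output. For ordered samples, unused space reduces it, down to a constant when $N\geq n^{1+\eps}$.

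The lower bounds concern statistical error with an ideal hash function, the standard that Algorithm~P meets. They do not apply if it suffices that the output looks random to efficient tests. In that case a pseudorandom permutation can be used.

One case is not settled. For ordered samples with $p\leq n^{1/2+o(1)}$, our bound does not cover algorithms in which single entries depend on more than $p^{1-\eps}$ probes. The proof uses this restriction in Lemma~\ref{lem:pinning} and to make the term $s\theta$ in Lemma~\ref{lem:collision} small. We expect the bound to hold without it. It would also be useful to replace the wirings of Algorithm~W by explicit ones, and to find a generator for undirected $G(v,m)$ that matches Theorem~\ref{thm:graphs}.

\end{document}
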